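# Inner Products for Which the Singular Value Decomposition Is Stable in $H^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular value decomposition (SVD) of a function of two variables depends on the choice of an inner product for each variable, and no choice produces the $H^1$-norm. Ali and Nouy compared the $H^1$-errors for four such choices. Here we allow arbitrary inner products.

On a product of bounded Lipschitz domains, we show that truncation or soft thresholding of the SVD is bounded in $H^1$ if and only if both inner products are equivalent to that of $L^2$, or both to that of $H^1$. Among the Hilbert tensor products into which $H^1$ embeds, the first case gives an SVD that converges in $H^1$ for every function, and all others give divergence for a generic function. For Tucker and hierarchical truncation in three or more variables, with independently chosen ranks, only $L^2$ is stable. In $W^{1,p}$ with $p\neq2$, no choice is stable. We also characterize the Hilbert norms in which an SVD is unconditional.

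## 1. Introduction

Let $\Omega_1,\Omega_2$ be bounded Lipschitz domains, $\Omega=\Omega_1\times\Omega_2$ and $V_j=H^1(\Omega_j)$. Once inner products $g_1$ on $V_1$ and $g_2$ on $V_2$ are fixed, every $u$ in the algebraic tensor product $V_1\otimes_aV_2$ can be written as
$$u=\sum_{k}\sigma_k\,\psi_k\otimes\phi_k,\qquad \sigma_1\ge\sigma_2\ge\dots>0, \tag{1.1}$$
with $g_1$-orthonormal $\psi_k$ and $g_2$-orthonormal $\phi_k$. We call this the *$g$-SVD*, where $g=(g_1,g_2)$. Its partial sums $u_r$ are best rank-$r$ approximations in the norm of $g_1\otimes g_2$. For differential equations, however, one needs control in
$$H^1(\Omega)=\big(H^1(\Omega_1)\otimes L^2(\Omega_2)\big)\cap\big(L^2(\Omega_1)\otimes H^1(\Omega_2)\big)=:H^{(1,0)}\cap H^{(0,1)}.$$

Ali and Nouy [1, 2] studied the $H^1$-error of the SVDs in $L^2$, $H^{(1,0)}$, $H^{(0,1)}$ and $H^1_{\rm mix}=V_1\otimes V_2$. The two intermediate choices proved the hardest to control, and their partial sums need not even lie in $H^1$. This leaves open whether a fractional, negative, weighted or altogether different inner product behaves well. We show that no further good choice exists.

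**Theorem 1.1.** *Let $g_1,g_2$ be any inner products on $V_1,V_2$. There is a constant $K$ with $\|u_r\|_{H^1}\le K\|u\|_{H^1}$ for all $u\in V_1\otimes_aV_2$ and all $r$ if and only if $g_1,g_2$ are both equivalent to the $L^2$ inner product or both equivalent to the $H^1$ inner product.*

The sufficiency is known in essence. Uschmajew [10] showed that optimal $L^2$ approximations inherit regularity, and Hackbusch [6] used the smoothness of truncations for $L^\infty$ estimates. Exact formulas for the SVD error in a second norm are due to Singler [9] and Locke and Singler [8]. For $H^1$, see [1, Theorem 4.1] and [2, Proposition 3.3]. The negative results we know of, such as those in [2] and the pointwise divergence in [7], concern particular inner products. To our knowledge, the classification has not been considered before. Our main tool is an inequality between four elementary tensors that any stable SVD must satisfy.

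Section 2 proves Theorem 1.1 for general thresholding rules, and then treats convergence and higher dimensions. Section 3 follows the constants and finds that truncation and soft thresholding behave differently. Section 4 replaces $H^1$ by other norms, and Section 5 lists what remains open.

## 2. SVD with Arbitrary Inner Products

All spaces are real. On any domain, $\|\cdot\|_0$ and $\|\cdot\|_1$ denote the $L^2$- and $H^1$-norms. The symbols $\lesssim$ and $\sim$ denote one- and two-sided bounds up to constants. We write $|\cdot|$ for the norm of $g_1$ or $g_2$, and *unit vector* always refers to this norm. Neither continuity nor completeness is assumed for $g_j$.

### 2.1. Stable thresholding

Let $E_1,E_2$ be vector spaces with inner products $g_1,g_2$, and let $N$ be a norm on $E_1\otimes_aE_2$. A *thresholding rule* is a non-decreasing function $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ but not identically. For $u$ as in (1.1) and $\lambda>0$, put
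$$S_\lambda u=\sum_k\chi(\sigma_k/\lambda)\,\sigma_k\,\psi_k\otimes\phi_k .$$
*Hard* thresholding, $\chi=\mathbb 1_{(1,\infty)}$, is truncation. *Soft* thresholding, $\chi(t)=(1-1/t)_+$, is the rule used for tensors in [4].

The rule is *stable in $N$* if $N(S_\lambda u)\le KN(u)$ for all $u$ and $\lambda$. The $g$-SVD is *unconditional in $N$* if
$$N\Big(\sum_k\pm\sigma_k\psi_k\otimes\phi_k\Big)\le KN(u)$$
for all $u$, all SVDs of $u$ and all signs. By convexity, this bounds all partial sums and makes every rule stable.

A *Kronecker sum over $g$* is a norm of the form
$$\|u\|_\oplus^2=\|u\|^2_{a\otimes g_2}+\|u\|^2_{g_1\otimes b},$$
where $a,b$ are positive semidefinite symmetric forms on $E_1,E_2$. The next observation is the mechanism behind the error formulas in [1, 2, 8, 9].

**Proposition 2.1.** *If $N$ is equivalent to a Kronecker sum over $g$, the $g$-SVD is unconditional in $N$.*

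*Proof.* Orthonormality gives
$$\Big\|\sum_kc_k\psi_k\otimes\phi_k\Big\|_\oplus^2=\sum_kc_k^2\big(a(\psi_k,\psi_k)+b(\phi_k,\phi_k)\big), \tag{2.1}$$
which does not depend on the signs of the $c_k$. ∎

For the converse direction, tensors of rank two suffice.

**Lemma 2.2.** *Suppose some thresholding rule is stable in $N$ on tensors of rank at most two. Then, for all unit vectors $x,x'\in E_1$ and $y,y'\in E_2$,*
$$N(x\otimes y)\lesssim N(x\otimes y')+N(x'\otimes y')+N(x'\otimes y). \tag{2.2}$$

*Proof.* Define a trilinear product by
$$(x_1\otimes y_1)(x_2\otimes y_2)^*(x_3\otimes y_3)=g_2(y_1,y_2)\,g_1(x_2,x_3)\,x_1\otimes y_3 .$$
Let $c=\int_0^1t\chi(1/t)\,dt>0$. For $\sigma\le\sigma_1$ we have $\int_0^{\sigma_1}\lambda\chi(\sigma/\lambda)\,d\lambda=c\sigma^2$. Hence
$$uu^*u=\sum_k\sigma_k^3\psi_k\otimes\phi_k=\frac1c\int_0^{\sigma_1}\lambda\,S_\lambda u\,d\lambda .$$
For $u$ of rank at most two, this gives $N(uu^*u)\le\frac K{2c}\sigma_1^2N(u)$.

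Let $A=x\otimes y'$, $B=x'\otimes y'$, $C=x'\otimes y$, and let $\delta$ be the right-hand side of (2.2). For signs $\varepsilon_i$, the tensor $u=\varepsilon_1A+\varepsilon_2B+\varepsilon_3C$ has rank at most two, $\sigma_1\le3$ and $N(u)\le\delta$. Averaging $\varepsilon_1\varepsilon_2\varepsilon_3\,uu^*u$ over the signs leaves the sum of the six products that contain each of $A,B,C$ once. With $s=g_1(x,x')$ and $t=g_2(y,y')$, these are
$$AB^*C=x\otimes y,\quad AC^*B=tA,\quad BA^*C=sC,\quad BC^*A=CA^*B=CB^*A=stB .$$
Since $s,t\in[-1,1]$, we obtain $N(x\otimes y)\le(\frac{9K}{2c}+3)\delta$. ∎

### 2.2. Stability in $H^1$

On elementary tensors, the $H^1$-norm is described by
$$M(x,y):=\max\{\|x\|_1\|y\|_0,\ \|x\|_0\|y\|_1\},\qquad M(x,y)\le\|x\otimes y\|_1\le\sqrt2\,M(x,y).$$
Only this formula and compactness are needed, so in the next lemma $\|\cdot\|_0$ and $\|\cdot\|_1$ are abstract norms.

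**Lemma 2.3.** *Let $E_1,E_2$ be infinite dimensional. Let each carry norms $\|\cdot\|_0\le\|\cdot\|_1$ such that every $\|\cdot\|_1$-bounded sequence has a $\|\cdot\|_0$-Cauchy subsequence. Suppose that $N(x\otimes y)\sim M(x,y)$, and that some thresholding rule is stable in $N$ on tensors of rank at most two. Then one of the following holds on both spaces:*

*(a) $|x|\sim\|x\|_0$;*

*(b) $|x|\lesssim\|x\|_1\lesssim|x|+\|x\|_0$.*

*In case (b), $|x|\sim\|x\|_1$ on $E_j$ if $E_j$ is complete for $\|\cdot\|_1$.*

*Proof.* The ratio $\omega(x)=\|x\|_1/\|x\|_0$ is unbounded on each $E_j$, since otherwise the $\|\cdot\|_1$-ball would be precompact. By Lemma 2.2, there is $L\ge1$ such that, for unit vectors,
$$M(x,y)\le L\max\{M(x,y'),M(x',y'),M(x',y)\}. \tag{2.3}$$
If $\|x\|_0\le L\|x'\|_0$ for all unit vectors of $E_1$, and likewise in $E_2$, then (a) holds.

Otherwise, by symmetry, we may fix unit vectors $x,x'\in E_1$ with $\|x\|_0>L\|x'\|_0$. Put $\kappa=\max\{\omega(x),\omega(x')\}$. For a unit vector $y$ with $\omega(y)\ge\kappa$,
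$$M(x,y)=\|x\|_0\|y\|_1>L\|x'\|_0\|y\|_1=LM(x',y).$$
So the last term in (2.3) can be dropped. The other two are at most $\kappa\|x\|_0\|y'\|_1$, and therefore
$$\|y\|_1\le L\kappa\|y'\|_1\qquad\text{for all unit }y,y'\text{ with }\omega(y)\ge\kappa .$$
Fixing $y$ shows that $|\cdot|\lesssim\|\cdot\|_1$ on $E_2$. Fixing $y'$ shows that $\|y\|_1\lesssim|y|$ whenever $\omega(y)\ge\kappa$. All other $y$ satisfy $\|y\|_1\le\kappa\|y\|_0$. This is (b) on $E_2$.

It also follows that unit vectors $y_n$ with $\omega(y_n)\to\infty$ satisfy $\|y_n\|_0\to0$. Thus $E_2$ contains unit vectors with $\|y\|_0>L\|y'\|_0$. The same argument with the factors exchanged gives (b) on $E_1$.

The last claim is the usual Peetre–Tartar argument. Suppose $\|x_n\|_1=1$ and $|x_n|\to0$. A subsequence is Cauchy for $\|\cdot\|_0$, and by (b) also for $\|\cdot\|_1$. Its limit satisfies $\|x\|_1=1$ and $|x|=0$, which is impossible. ∎

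The following statement contains Theorem 1.1.

**Theorem 2.4.** *For inner products $g_j$ on $V_j=H^1(\Omega_j)$, the following are equivalent.*

1. *Some thresholding rule is stable in $H^1(\Omega)$ on tensors of rank at most two.*
2. *The $g$-SVD is unconditional in $H^1(\Omega)$.*
3. *Either $|\cdot|\sim\|\cdot\|_0$ on both $V_j$, or $|\cdot|\sim\|\cdot\|_1$ on both $V_j$.*

*Proof.* We noted that (2) implies (1). Lemma 2.3 and Rellich's theorem show that (1) implies (3).

Assume (3). Equivalence of inner products passes to their tensor products, and
$$\|u\|_1^2\le\|u\|_\cap^2:=\|u\|^2_{(1,0)}+\|u\|^2_{(0,1)}\le2\|u\|_1^2 .$$
Hence $\|\cdot\|_1$ is equivalent to a Kronecker sum over $g$. In the first case, take for $a,b$ the $H^1$ inner products, and in the second case the $L^2$ inner products. Proposition 2.1 gives (2). ∎

In particular, no thresholding rule stabilizes the $H^{(1,0)}$- or $H^{(0,1)}$-SVD. Their instability is therefore not caused by the discontinuity of truncation.

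### 2.3. Convergence in $H^1$

We now pass to functions of infinite rank. Let $X_j\supset V_j$ be Hilbert spaces with inner products $g_j$, and let $X=X_1\otimes X_2$ be their Hilbert tensor product. Assume that the inclusion of $V_1\otimes_aV_2$ extends to a continuous embedding $H^1(\Omega)\hookrightarrow X$. Then every $u\in H^1(\Omega)$ has an SVD in $X$. We set $\|v\|_1=\infty$ for $v\notin H^1(\Omega)$.

**Theorem 2.5.** *Assume $H^1(\Omega)\hookrightarrow X$. If $|\cdot|\sim\|\cdot\|_0$ on both $V_j$, the SVD of every $u\in H^1(\Omega)$ converges unconditionally to $u$ in $H^1(\Omega)$. In every other case, $\limsup_{r\to\infty}\|u_r\|_1=\infty$ for all $u$ in a dense $G_\delta$ subset of $H^1(\Omega)$.*

*Proof.* In the first case we may replace $X_j$ by the closure of $V_j$, which is $L^2(\Omega_j)$ with an equivalent inner product. The $k$-th term of the SVD is $(\mathrm{id}\otimes Q_k)u$, where $Q_k$ is the $g_2$-orthogonal projection onto $\phi_k$. The operators $\mathrm{id}\otimes Q_k$ are mutually orthogonal projections of $V_1\otimes X_2\cong H^{(1,0)}$. So the series converges unconditionally in $H^{(1,0)}$, and by symmetry in $H^{(0,1)}$. Its sum is $u$, because this holds in $L^2$.

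For the second claim, let $F_m$ be the set of $u\in H^1(\Omega)$ that have, for every $r\ge m$, a best rank-$r$ approximation $v$ in $X$ with $\|v\|_1\le m$.

The set $F_m$ is closed. Indeed, let $u^n\in F_m$ converge to $u$ in $H^1$, and let $v^n$ be the corresponding approximations. A subsequence of $v^n$ converges weakly in $H^1$, hence in $X$, to some $v$ with $\|v\|_1\le m$. The rank and the norm of $X$ are weakly lower semicontinuous, so $v$ is a best rank-$r$ approximation of $u$.

By Baire's theorem, it suffices to prove that $|\cdot|\sim\|\cdot\|_0$ on both $V_j$ if some $F_m$ contains a closed ball. By density, we may take its center $u^0$ in $V_1\otimes_aV_2$, with rank $\rho\ge m$. Let $\varepsilon$ be its radius. Let $U_1,U_2$ be the spans of the left and right singular functions of $u^0$, and let $E_j$ be the $g_j$-orthogonal complement of $U_j$ in $V_j$.

**I.** We first treat $E_j$. Fix $0<\varepsilon'\le\varepsilon$ such that $\|w\|_1=\varepsilon'$ implies $\|w\|_X<\sigma_\rho(u^0)$. For such $w\in E_1\otimes_aE_2$, the SVD of $u^0+w$ is that of $u^0$ followed by that of $w$. With hard thresholding, $u^0+S_\lambda w$ is a truncation at a gap, so it is the unique best approximation of its rank. Hence $\|S_\lambda w\|_1\le m+\|u^0\|_1$.

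By homogeneity, hard thresholding is stable on $E_1\otimes_aE_2$, and Lemma 2.3 applies. In case (b), take $\|x\|_1=\|y\|_1=1$ with $\|x\|_0,\|y\|_0\to0$. Then $|x|\,|y|\gtrsim1$ while $\|x\otimes y\|_1\to0$, contrary to the embedding. So $|\cdot|\sim\|\cdot\|_0$ on $E_1$ and $E_2$.

**II.** Let $P$ be the $g_1$-orthogonal projection onto $U_1$. Fix $x\in V_1$ with $\|x\|_0=\varepsilon/2$. Choose $y_n\in E_2$ with $\|y_n\|_1=1$ and $\|y_n\|_0\to0$. Then $|y_n|\to0$, and $u^n=u^0+x\otimes y_n$ lies in the ball for large $n$.

On the finite dimensional space $U_1+\mathbb Rx$ we have
$$u^n(u^n)^*=u^0(u^0)^*+|y_n|^2\,g_1(x,\cdot)\,x .$$
The spectral projections $P_n$ for the $\rho$ largest eigenvalues therefore converge to $P$ on this space. For large $n$, the unique best rank-$\rho$ approximation of $u^n$ is
$$(P_n\otimes\mathrm{id})u^0+P_nx\otimes y_n .$$
Its first term tends to $u^0$ in $H^1$. Thus
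$$\|Px\|_0\le\limsup_n\|P_nx\otimes y_n\|_1\le m+\|u^0\|_1,$$
and $P$ is $L^2$-bounded on $V_1$. Together with step I, this gives
$$|x|^2=|Px|^2+|x-Px|^2\sim\|Px\|_0^2+\|x-Px\|_0^2\sim\|x\|_0^2,\qquad x\in V_1 .$$
The argument for $V_2$ is the same. ∎

For instance, on $(-1,1)^2$ the SVD with Chebyshev weights $(1-t^2)^{-1/2}$ diverges in $H^1$ for generic $u$. The required embedding follows from the Sobolev and Hölder inequalities.

### 2.4. Higher dimensions

Let $\Omega=\Omega_1\times\dots\times\Omega_d$ with bounded Lipschitz factors, let $D=\{1,\dots,d\}$, and write $V_\alpha={}_a\bigotimes_{j\in\alpha}H^1(\Omega_j)$. Let $T$ be a family of nonempty proper subsets of $D$, called *nodes*. We require that $T$ contains all singletons and that any two nodes are nested or disjoint. The singletons alone give the Tucker format, and larger families give hierarchical formats.

For each node $\alpha$, choose arbitrary inner products $g_\alpha$ on $V_\alpha$ and $h_\alpha$ on $V_{D\setminus\alpha}$. No relation between different nodes is required. Given $u\in V_D$, let $P^\alpha$ be the $g_\alpha$-orthogonal projection onto the first $r_\alpha$ left singular functions of its $(g_\alpha,h_\alpha)$-SVD. It acts on the variables in $\alpha$. Following [5], set
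$$\mathcal P_{\boldsymbol r}u=\Big(\prod_{\alpha\in T}P^\alpha\Big)u,$$
where each node is applied before its proper subsets. Projections for disjoint nodes commute, so all such orders agree.

We call the scheme *stable* if $\|\mathcal P_{\boldsymbol r}u\|_1\le K\|u\|_1$ for all $u\in V_D$ and all $\boldsymbol r=(r_\alpha)$ with $\sigma^\alpha_{r_\alpha}>\sigma^\alpha_{r_\alpha+1}$. Singular values beyond the rank are taken to be zero.

**Theorem 2.6.** *The scheme is stable if and only if all $g_\alpha,h_\alpha$ are equivalent to the $L^2$ inner product, or $d=2$ and all four are equivalent to the $H^1$ inner product.*

The proof is given in Appendix A. With independently chosen ranks, the theorem covers the projections of [2, Theorems 2.6 and 2.7, Proposition 3.2], and none of them is stable. In the last of these, $g_\alpha$ and $h_\alpha$ are $H^1$ inner products and $d\ge3$. Each projection is then stable by itself, but their product is not.

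## 3. Hard and Soft Thresholding

We return to $d=2$. For inner products that depend on a parameter, one also needs to know how the equivalence constants depend on $K$. For truncation this follows from an identity for unit vectors:
$$x\otimes y'+x'\otimes y=\tfrac12(x+x')\otimes(y'+y)+\tfrac12(x-x')\otimes(y'-y). \tag{3.1}$$
After normalization the right-hand side is an SVD, since $x+x'\perp x-x'$ and $y'+y\perp y'-y$. Changing the sign of its second term gives $x\otimes y+x'\otimes y'$.

**Proposition 3.1.** *Let hard thresholding be stable in $H^1(\Omega)$ with constant $K$ on tensors of rank at most two, and put $L=9K$. After multiplying $g_1,g_2$ by constants and possibly exchanging the variables, either $\|\cdot\|_0\le|\cdot|\le L\|\cdot\|_0$ on both $V_j$, or*
$$L^{-1}\|x\|_1\le|x|\le L\|x\|_1,\qquad L^{-2}\|y\|_1\le\max\{|y|,\|y\|_0\}\le L\|y\|_1$$
*for all $x\in V_1$, $y\in V_2$. Conversely, either alternative makes the $g$-SVD unconditional in $H^1(\Omega)$ with a constant polynomial in $L$.*

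*Proof.* If $u=v+w$ is an SVD with two terms and leading term $v$, then $\|v-w\|_1=\|2v-u\|_1\le(2K+1)\|u\|_1$. For equal singular values this holds by continuity. Apply it to (3.1), once with $x'$ and once with $-x'$, and add. Since $K\ge1$, we get
$$M(x,y)\le L\max\{M(x,y'),M(x',y)\} \tag{3.2}$$
for all unit vectors. This implies (2.3) with the same $L$.

If the first alternative fails, the proof of Lemma 2.3 gives $|\cdot|\sim\|\cdot\|_1$ on both spaces. After rescaling the $g_j$, there are then unit vectors $x_n,y_n$ whose $L^2$-norms tend to $0$ and whose $H^1$-norms tend to $1$. They satisfy
$$M(x,y_n)\to\|x\|_0,\qquad M(x_n,y)\to\|y\|_0,\qquad M(x_n,y_n)\to0 .$$
Use (3.2) with $x'=x_n$, $y'=y_n$, and again with $y$ and $y_n$ exchanged. In the limit, for unit $x,y$,
$$L^{-1}\|x\|_0\le M(x,y)\le L\max\{\|x\|_0,\|y\|_0\}.$$

Taking a constant function $x$ in the left inequality gives $\|y\|_1\ge1/L$. By symmetry, $\|x\|_1\ge1/L$ for all unit $x$. We may assume $\sup\|x\|_0\le\sup\|y\|_0$ over unit vectors. Letting $\|y\|_0$ approach its supremum in the right inequality gives $\|x\|_1\le L$. Taking there a constant $x$, for which $\|x\|_0\ge1/L$, gives $\|y\|_1\le L^2\max\{1,\|y\|_0\}$. This is the second alternative.

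The converse follows as in Theorem 2.4. In the second alternative, the additional term $\|u\|_0$ is absorbed by $\|u\|_{(1,0)}$. ∎

Soft thresholding admits no such statement. It is uniformly stable along a whole path from $L^2$ to $H^1_{\rm mix}$.

**Proposition 3.2.** *For $h>0$, let $|x|^2=\|x\|_0^2+h^2\|x\|_1^2$ on both $V_j$. Soft thresholding satisfies $\|S_\lambda u\|_\cap\le\|u\|_\cap$ for all $u\in V_1\otimes_aV_2$ and all $\lambda,h$. The $H^1$-stability constant of hard thresholding is at least $1/(9h)$.*

*Proof.* Put $A_{kl}=\langle\psi_k,\psi_l\rangle_0-h^2\langle\psi_k,\psi_l\rangle_1$, and define $B$ in the same way from the $\phi_k$. The Gram matrices of the $\psi_k$ for $\langle\cdot,\cdot\rangle_0$ and $h^2\langle\cdot,\cdot\rangle_1$ are $(I\pm A)/2$. Hence $\|A\|\le1$, and likewise $\|B\|\le1$. By the Cauchy–Schwarz inequality, $m_{kl}=A_{kl}B_{kl}$ satisfies $\sum_l|m_{kl}|\le1$. Now
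$$2h^2\Big\|\sum_kc_k\psi_k\otimes\phi_k\Big\|_\cap^2=\sum_{k,l}(\delta_{kl}-m_{kl})c_kc_l
=\sum_k\Big(1-\sum_l|m_{kl}|\Big)c_k^2+\frac12\sum_{k,l}|m_{kl}|\big(c_k-\operatorname{sgn}(m_{kl})c_l\big)^2 .$$
As in the contraction property of Dirichlet forms, replacing $c_k=\sigma_k$ by $(\sigma_k-\lambda)_+$ increases none of these terms.

For the second claim, take unit vectors in (3.2) with $x',y$ constant and $\|x\|_0,\|y'\|_0\to0$. Then $M(x,y')\to0$ and $M(x,y)/M(x',y)\to\sqrt{1+h^2}/h$. Hence $9K\ge1/h$. ∎

## 4. Alternative Target Norms

### 4.1. General Hilbert norms

The intersection structure of $H^1$ is what makes Proposition 2.1 applicable. For Hilbert norms, this structure is also necessary for unconditionality, with constants independent of the dimensions.

**Theorem 4.1.** *Let $E_1,E_2$ be any inner product spaces, and let the norm $N$ on $E_1\otimes_aE_2$ come from an inner product. The $g$-SVD is unconditional in $N$ if and only if $N$ is equivalent to a Kronecker sum over $g$. If the unconditionality constant is $K$, one can achieve*
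$$K^{-2}N(u)\le\|u\|_\oplus\le\sqrt2\,K^2N(u).$$

*Proof.* One direction is Proposition 2.1. For the other, write $q(x,y)=N(x\otimes y)^2$. Apply unconditionality to (3.1) with $\pm x'$ and use the parallelogram law. For unit vectors this gives
$$q(x,y)+q(x',y')\le K^2\big(q(x,y')+q(x',y)\big).$$
Exchanging $y$ and $y'$ gives the reverse inequality with the same constant.

Choose unit vectors $x_n,y_n$ such that $q(x_n,y_n)$ tends to the infimum $\mu$ of $q$ over unit vectors. By the reverse inequality, the quadratic forms $q(\cdot,y_n)$ and $q(x_n,\cdot)$ are pointwise bounded in $n$. Let $a$ and $b$ be their limits along a free ultrafilter. Since $0\le\mu\le q(x,y)$, we obtain
$$K^{-2}q(x,y)\le a(x,x)+b(y,y)\le2K^2q(x,y)$$
for unit $x,y$. Finally, averaging over signs, as in the Köthe–Lorch theorem on unconditional bases, gives
$$K^{-2}N(u)^2\le\sum_k\sigma_k^2\,q(\psi_k,\phi_k)\le K^2N(u)^2. \tag{4.1}$$
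Combine the last two estimates with (2.1). ∎

In $H^1$, stability implies unconditionality. The next example shows that this fails for general Hilbert norms. It is an analogue for the SVD of Wojtaszczyk's conditional quasi-greedy bases of Hilbert space [12].

**Example 4.2.** Let $\Omega=(0,1)^2$, let $g_j$ be the $L^2$ inner products, and let $e_k(t)=\sqrt2\cos(2^k\pi t)$ for $k\ge1$. Integration by parts gives $|\langle x,e_k\rangle_0|\le2^{-k}\|x\|_1$. So the sequence $\ell_k(u)=2^k\langle u,e_k\otimes e_k\rangle_0$ is summable for $u\in V_1\otimes_aV_2$. Define
$$N(u)^2=\|u\|_1^2+\|\ell(u)\|_Y^2,\qquad\|c\|_Y^2=\int_{-\pi}^\pi\Big|\sum_kc_ke^{ikt}\Big|^2|t|^{-1/2}dt .$$
Clearly $\|c\|_Y\lesssim\|c\|_{\ell^1}$. By Babenko's theorem [3], Fourier partial sums are uniformly bounded in $L^2(|t|^{-1/2}dt)$.

Let $\|u\|_1=1$, and let $v=S_\lambda u$ be a hard truncation. Then $|\ell_k(u-v)|\le2^k\lambda$. Both $\sum_i\sigma_i^2\langle\psi_i,e_k\rangle_0^2$ and $\sum_i\sigma_i^2\langle\phi_i,e_k\rangle_0^2$ are at most $4^{-k}$, so
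$$|\ell_k(v)|\le\frac{2^k}\lambda\sum_i\sigma_i^2|\langle\psi_i,e_k\rangle_0\langle\phi_i,e_k\rangle_0|\le\frac1{2^k\lambda}.$$
Thus $\ell(v)$ is within $\ell^1$-distance $4$ of the restriction of $\ell(u)$ to $\{k:2^k\lambda\le1\}$. It follows that hard thresholding is stable in $N$.

However, $u=\sum_{k\le n}2^{-k}e_k\otimes e_k$ satisfies $N(u)^2\gtrsim n^{3/2}$, as one sees by integrating over $|t|\le1/n$. The middle term of (4.1) is of order $n$. So the SVD is not unconditional in $N$.

### 4.2. Other Sobolev spaces

Lemma 2.3 does not require $N$ to be a Hilbert norm.

**Proposition 4.3.** *Let $1\le p\le\infty$ and $p\ne2$. For no inner products on $W^{1,p}(\Omega_1)$ and $W^{1,p}(\Omega_2)$ is any thresholding rule stable in $W^{1,p}(\Omega)$, even on tensors of rank at most two.*

*Proof.* Assume stability, and apply Lemma 2.3 with the norms of $L^p$ and $W^{1,p}$. One of these is then equivalent to a Hilbert norm on $W^{1,p}(\Omega_1)$. Take $n$ smooth functions with disjoint supports, normalized in that norm. All their signed sums have norm $n^{1/p}$. By the parallelogram law, the mean square of these norms is of order $n$. This forces $p=2$. ∎

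**Example 4.4.** Let $I$ be a bounded interval, and consider the parabolic energy space
$$W=L^2(I;H^1_0(\Omega_1))\cap H^1(I;H^{-1}(\Omega_1)).$$
Lemma 2.3 applies to $H^1_0(\Omega_1)\otimes_aH^1(I)$, with the norms $(H^{-1},H^1_0)$ in space and $(L^2,H^1)$ in time. Together with Proposition 2.1, it shows that the SVDs stable in $W$ are, up to equivalence, those of $H^{-1}\otimes L^2(I)$ and $H^1_0\otimes H^1(I)$. The usual proper orthogonal decompositions, in $L^2\otimes L^2(I)$ and $H^1_0\otimes L^2(I)$, are both unstable in $W$.

## 5. Conclusion

On a product of two bounded Lipschitz domains, the $L^2$-SVD and the $H^1_{\rm mix}$-SVD are the only ones stable in $H^1$, up to equivalent inner products. Only the first is defined on all of $H^1$, and only the first remains stable in higher-order Tucker and hierarchical truncation. The preference for the $L^2$-SVD expressed in [2] is thus forced by stability. Our results concern stability and convergence, and make no claim that the truncations are quasi-optimal in $H^1$.

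Two questions remain open. The first is to describe the inner products for which soft thresholding is stable with a given constant, as Proposition 3.1 does for truncation. The second is to describe the Hilbert norms in which truncation is stable but, as in Example 4.2, not unconditional.

## Appendix A. Proof of Theorem 2.6

Let $Q^\alpha$ be the $h_\alpha$-orthogonal projection onto the first $r_\alpha$ right singular functions. It acts on the variables outside $\alpha$, so it commutes with $P^\beta$ for $\beta\subset\alpha$. Moreover, $P^\alpha u=Q^\alpha u$.

**I. Sufficiency.** Suppose all inner products are equivalent to that of $L^2$. Fix $j$, and let $\alpha_1\supset\dots\supset\alpha_m=\{j\}$ be the nodes containing $j$. We may apply these first, and
$$P^{\alpha_m}\cdots P^{\alpha_1}u=Q^{\alpha_1}P^{\alpha_m}\cdots P^{\alpha_2}u=\dots=Q^{\alpha_1}\cdots Q^{\alpha_m}u .$$
Thus $\mathcal P_{\boldsymbol r}u$ is obtained from $u$ by $\#T$ uniformly $L^2$-bounded operators, none of which acts on the variable $j$. This bounds its norm in $H^1(\Omega_j)\otimes L^2$. Summing over $j$ gives stability.

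If $d=2$ and all four inner products are equivalent to that of $H^1$, Theorem 2.4 gives
$$\|P^{\{1\}}P^{\{2\}}u\|_{(1,0)}\lesssim\|P^{\{2\}}u\|_{(1,0)}\lesssim\|u\|_1 .$$
The $H^{(0,1)}$-norm is bounded in the same way.

**II. Reduction to two nodes.** Suppose the scheme is stable. A projection of full rank fixes $u$. If all ranks except $r_\alpha$ are full, the commutation rules therefore give $\mathcal P_{\boldsymbol r}u=P^\alpha u$. If all ranks except those of two disjoint nodes $\alpha,\beta$ are full, they give $\mathcal P_{\boldsymbol r}u=P^\alpha P^\beta u$.

By the first identity, Lemma 2.3 applies to $V_\alpha\otimes_aV_{D\setminus\alpha}$. So each node is of type (a) or (b). If all nodes are of type (a), or if $d=2$ and both are of type (b), the lemma gives the conclusion. Otherwise there are disjoint nodes $\alpha,\beta$, with $\alpha$ of type (b), such that one of the following holds:

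- **Case A:** $\beta$ is of type (a).
- **Case B:** $\beta$ is of type (b) and $\alpha\cup\beta\ne D$.

To find them, take $\alpha$ of type (b), a singleton if possible, and let $\beta$ be a singleton outside $\alpha$. We show that both cases contradict stability.

**III. Test functions.** Let $\gamma=D\setminus(\alpha\cup\beta)$. If $\gamma$ is empty, omit the third factor below. Write $\mathbf 1$ for the $L^2$-normalized constant on any group of variables. For large $\nu$, choose $x\in V_\alpha$, $y\in V_\beta$, $z\in V_\gamma$ with mean zero, $L^2$-norm $1$ and $H^1$-norm $\nu$. They exist by the intermediate value theorem. All constants below are independent of $\nu$.

Put $\tilde x=x/\nu$. Put $\tilde y=y$ in Case A and $\tilde y=y/\nu$ in Case B. Changing signs if necessary, assume $g_\alpha(\mathbf 1,\tilde x)\ge0$ and $g_\beta(\mathbf 1,\tilde y)\ge0$.

For any inner product satisfying (b),
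$$|s\mathbf 1+tv|\sim|s|+|t|\qquad\text{if }\|v\|_1=1\text{ and }\|v\|_0\text{ is small enough}. \tag{A.1}$$
Indeed, $|v|\sim1$ by (b). Also $v\rightharpoonup0$ in $H^1$ as $\|v\|_0\to0$, so the inner product of $\mathbf 1$ and $v$ tends to zero. In Case A, the same equivalence holds for $g_\beta$ and $v=\tilde y$, by (a).

Let $\psi=\mathbf 1+\tilde x$ and $\phi=\mathbf 1+\tilde y$, and define
$$u=\psi\otimes\phi\otimes\mathbf 1+\varepsilon w,\qquad w=\begin{cases}\nu\,\tilde x\otimes\mathbf 1\otimes\mathbf 1&\text{in Case A},\\ \tilde x\otimes\tilde y\otimes z&\text{in Case B}.\end{cases}$$
By (a), (b) and (A.1), the two tensors have the following sizes.

| Norm | $\psi\otimes\phi\otimes\mathbf 1$ | $w$ |
|---|---|---|
| Case A, $g_\alpha\otimes h_\alpha$ and $H^1$ | $\sim\nu$ | $\lesssim\nu$ |
| Case A, $g_\beta\otimes h_\beta$ | $\sim1$ | $\lesssim1$ |
| Case B, all three norms | $\sim1$ | $\lesssim1$ |

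If a rank-one matrix is perturbed by a small relative amount $\delta$, its largest singular value stays simple and the corresponding unit singular vectors move by $O(\delta)$ [11]. So for a sufficiently small fixed $\varepsilon>0$ we may take $r_\alpha=r_\beta=1$. The leading left singular functions satisfy
$$p=\frac{\psi}{|\psi|}+O(\varepsilon)\in\operatorname{span}\{\mathbf 1,\tilde x\},\qquad q=\frac{\phi}{|\phi|}+O(\varepsilon)\in\operatorname{span}\{\mathbf 1,\tilde y\}.$$
Hence both coefficients of $p$ and of $q$ in these bases are positive and of order one. By the choice of signs, so are $g_\alpha(p,\mathbf 1)$, $g_\alpha(p,\tilde x)$, $g_\beta(q,\mathbf 1)$ and $g_\beta(q,\tilde y)$.

**IV. Instability.** Let $c_1,c_2$ denote positive numbers of order one. In Case A,
$$P^\alpha P^\beta u=(c_1+c_2\varepsilon\nu)\,p\otimes q\otimes\mathbf 1 .$$
Its $H^1$-norm is at least $c_2\varepsilon\nu\|p\|_0\|q\|_1\gtrsim\varepsilon\nu^2$, whereas $\|u\|_1\lesssim\nu$. In Case B,
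$$P^\alpha P^\beta u=p\otimes q\otimes(c_1\mathbf 1+c_2\varepsilon z).$$
Its $H^1$-norm is at least $c_2\varepsilon\|p\|_0\|q\|_0\|\nabla z\|_0\gtrsim\varepsilon\nu$, whereas $\|u\|_1\lesssim1$. In both cases, letting $\nu\to\infty$ contradicts stability. ∎
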